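# ON THE RUNNING TIME OF OPTIMAL MICROAGGREGATION AS A FUNCTION OF THE SECURITY PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract:** Microaggregation protects numerical microdata by dividing $n$ records into groups of at least $k$ and publishing the group centroids. Oganian and Domingo-Ferrer proved that minimizing the information loss is NP-hard for $k=3$ and two attributes. We show how far this hardness can be strengthened when the number $d$ of attributes is fixed and their values are polynomially bounded integers. Put $m=\lfloor n/k\rfloor$, and let $w=\sqrt m$ for $d=2$ and $w=\min\{m,\,k^{1/d}m^{1-1/d}\}$ for $d\ge3$. For every $k\ge3$, instances with $mk$ records can encode arbitrary 3-SAT formulas with $\Omega(w/\log^2w)$ clauses. On the other hand, an optimal partition can be found in time $2^{O(w\log^3n)}$. Thus, when $k\ge3$ is constant or grows as $n^\alpha$ for a rational $\alpha<1$, the exponent cannot be lowered to $w^{1-\varepsilon}$ unless 3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-\delta})}$ for some $\delta>0$.

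**Keywords:** Statistical disclosure control, Microaggregation, Exact algorithms, Lower bounds.

## 1 Introduction

A statistical office that releases individual records must keep the respondents from being identified while leaving the data useful. Microaggregation does so by replacing each record with the average of a group of similar records. The minimum group size $k$ sets the level of security.

Formally, let $X$ consist of $n$ records in $\mathbf R^d$, with repetitions allowed. A *$k$-partition* of $X$ is a partition into groups of size at least $k$. Optimal microaggregation asks for a $k$-partition $P$ minimizing

$$SSE(P)=\sum_{C\in P}SSE(C),\qquad SSE(C)=\sum_{x\in C}\|x-\bar x_C\|^2,\tag{1}$$

where $\bar x_C$ is the centroid of $C$. The number of groups is free, but it cannot exceed $m=\lfloor n/k\rfloor$.

For $d=1$ the problem is polynomial [10]. Oganian and Domingo-Ferrer [14] proved it NP-hard for $k=3$ and $d=2$, and passed to larger $d$ by appending zero coordinates. Thaeter and Reischuk [17] extended NP-hardness to every $k\ge4$. These theorems do not determine how the cost of an exact solution varies with the security level, or how much a third attribute adds to it.

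### 1.1 Our contribution

Fix $d$, and suppose that the attribute values are integers bounded by a polynomial in $n$. Define

$$w=\begin{cases}\sqrt m&\text{if }d=2,\\ \min\{m,\ k^{1/d}m^{1-1/d}\}&\text{if }d\ge3.\end{cases}\tag{2}$$

For every $k\ge3$ we reduce 3-SAT with $\Omega(w/\log^2w)$ clauses to problem (1) on $mk$ records. We also solve problem (1) in time $2^{O(w\log^3n)}$. Hence the reduction cannot be improved by a factor $n^\varepsilon$ unless 3-SAT with $N$ clauses has a $2^{O(N^{1-\delta})}$ algorithm for some $\delta>0$.

The main novelty is the lower bound for $d\ge3$ and growing $k$. A construction on a grid, in which each group interacts only with adjacent groups, gives the exponent $m^{1-1/d}$. We gain a further factor of $\min\{k,m\}^{1/d}$, up to logarithms. In particular, for $k\ge\sqrt n$, three attributes suffice to encode $\Omega(m/\log^2m)$ clauses in $m$ groups, whereas the planar problem is solved in time $n^{O(\sqrt m)}$. Our groups are long and thin, and about $k$ of them run side by side. Their positions come from dual solutions of transportation problems.

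The closest quantitative results concern sum-of-squares clustering with a given number of clusters and no size constraint. Bai, Bjerde, Fomin, More and Xu [3] give an algorithm with exponent $n^{1-1/d}$, up to logarithms, and a nearly matching reduction from 3-SAT. Formula (2) agrees with this exponent for constant $k$. Bai, Fomin and Xu [4] prove W[1]-hardness in the number of clusters for $d\ge3$, and give evidence that the exponent must be linear in that number. With prescribed candidate centers, a square-root exponent is known in the plane [7, 13]. None of these theorems gives the trade-off between the number of groups and their size.

We state the lower bound as a reduction because a refutation of the Exponential Time Hypothesis has been announced. The running time reported for it in [4, Section 1.2] is not of the form $2^{O(N^{1-\delta})}$.

Several ingredients are borrowed. Encoding exact cover by chains with two states follows [14, 15]. Repeated points are a standard device in hardness proofs for clustering (see e.g. [12]), and our routing on the lattice resembles the cube wiring of [6]. Our algorithms adapt separator methods from [3, 4, 13, 16].

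### 1.2 Plan of this paper

Section 2 collects the known facts that we use. Section 3 states and proves the two theorems. Section 4 concludes.

## 2 Background

Logarithms are binary. Hidden constants may depend on $d$ and on the polynomial bounding the coordinates, but never on $k$.

**Proposition 1 (Edwards/Cavalli-Sforza [9]).** For a group $C$ of $s$ records, $s\cdot SSE(C)=\sum\|p-q\|^2$, the sum being over unordered pairs of records of $C$.

**Proposition 2 (Domingo-Ferrer/Mateo-Sanz [8]).** Some optimal $k$-partition has all its groups of size less than $2k$.

**Proposition 3 (Alon/Chung/Graham [1]).** Every permutation of the grid $\{0,\dots,t-1\}^{d-1}$ is a product of $O(t)$ rounds, each of which swaps the ends of some disjoint grid edges.

**Proposition 4 (Beneš [5]).** Every permutation of $\{0,1\}^\nu$ is a product of $2\nu-1$ permutations, each of which alters only one bit position.

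**Proposition 5 (Lipton/Tarjan [11]).** From a planar graph on $\nu$ vertices one can delete $O(\sqrt\nu)$ vertices so that the rest form two sets of size at most $2\nu/3$ with no edge between them.

**Proposition 6 (folklore).** 3-SAT with $N$ clauses reduces in polynomial time to Exact Cover with $O(N)$ sets, where each set has at most three elements and each element lies in one, two or three sets.

*Proof:* For a variable with $r$ occurrences take a cycle on $2r$ elements. Its edges, labelled alternately true and false, are sets. An exact cover must choose precisely the edges with one label. For each occurrence create an element $o$ and add it to an edge whose label falsifies the literal, using different edges for different occurrences. For each clause create an element $e$, with the sets $\{o\}$ and $\{o,e\}$ for each occurrence $o$ in the clause. A choice of labels extends to an exact cover if and only if every clause has a true literal. QED

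## 3 Main results

**Theorem 1.** For each $d\ge2$ there is a constant $A$ with the following property. Let a 3-SAT formula with $N\ge2$ clauses be given, together with integers $k\ge3$ and $m$ for which $w\ge AN\log^2N$. In time polynomial in $n=mk$ one can compute a number $B$ and $n$ distinct records in $\mathbf Z^d$, with coordinates bounded by $n^{O(1)}$, such that:

1. if the formula is satisfiable, some partition into groups of size exactly $k$ has $SSE\le B$;
2. otherwise, every $k$-partition has $SSE>B$.

**Theorem 2.** Fix $d\ge2$. For $n$ records in $\mathbf Z^d$ with coordinates bounded by a fixed polynomial in $n$, and for $2\le k\le n$, an optimal $k$-partition can be found in time $n^{O(w)}$ if $d=2$, and in time $n^{O(w\log^2n)}$ if $d\ge3$.

**Corollary.** Fix $d\ge2$, an integer $\kappa\ge3$ and a rational $\alpha\in[0,1)$. Consider instances with polynomially bounded integer coordinates, $n=mk$ and $k=\kappa\lceil m^{\alpha/(1-\alpha)}\rceil=\Theta(n^\alpha)$. Put

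$$\gamma=\frac{1-\alpha}2\quad(d=2),\qquad \gamma=\min\Big\{1-\alpha,\ \frac{d-1-(d-2)\alpha}{d}\Big\}\quad(d\ge3).$$

These instances can be solved in time $2^{O(n^\gamma\log^3n)}$. If they can be solved in time $2^{O(n^{(1-\varepsilon)\gamma})}$ for some $0<\varepsilon<1$, then 3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-\varepsilon/2})}$.

Indeed, $w=\Theta(n^\gamma)$, and the least $m$ allowed in Theorem 1 gives $w=\Theta(N\log^2N)$. We prove Theorem 1 in Sections 3.1–3.5 and Theorem 2 in Section 3.6.

### 3.1 From systems of balls to microdata

A *layout* is a finite set of distinct sites in $\mathbf R^d$, of two kinds:

- An *anchor* $a$ has radius $r_a=0$ and a demand $b(a)\in\{0,1,2\}$.
- A *bead* $x$ has a radius $r_x\ge1$ and a weight $\mu(x)\in\{1,2\}$. Its *ball* has center $x$ and radius $r_x$.

The *product* of two sites is
$$\langle p,q\rangle=\|p-q\|^2-r_p^2-r_q^2 .$$
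An anchor and a bead *touch* if their product is zero. We require:

**(L1)** Total demand equals total weight, and every bead touches an anchor.

**(L2)** Distinct anchors are at distance at least 1. The product of an anchor and a bead is either 0 or at least 1. So is the product of two distinct beads that touch a common anchor.

A *solution* assigns each bead to an anchor that it touches. Every anchor must receive weight equal to its demand, and distinct beads assigned to one anchor must have product zero.

A layout is *plain* if all products of distinct beads are nonnegative. For $c,H\ge1$, it is *$(c,H)$-sparse* if all radii are at most $H$ and, for every anchor $a$ and every $T\in[1,16H^2]$, at most $cT$ beads $x$ have $\langle a,x\rangle\le T$.

The microdata set of a layout has $k-b(a)$ records at each anchor $a$ and $\mu(x)$ records at each bead $x$. If there are $m$ anchors, there are $n=mk$ records. Give each record at a bead $x$ the *price* $r_x^2(1-\mu(x)/k)$, and give anchor records price zero. Let $B_0$ be the total price.

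**Lemma 1.** Let $k\ge3$. Suppose that the layout is plain, or that it is $(c,H)$-sparse with $k\ge80c^2H^2$. If it has a solution, some partition into groups of size $k$ has $SSE=B_0$. If it has none, every $k$-partition has $SSE\ge B_0+1/n$.

*Proof:* Let $C$ be a group of $s\ge k$ records with total price $\pi(C)$. By Proposition 1,
$$s\,\big(SSE(C)-\pi(C)\big)=\sum_{\{p,q\}\subseteq C}\langle p,q\rangle+\sum_{\text{bead records }p\in C}\Big(\frac{s\mu(p)}k-1\Big)r_p^2 .$$
Call the two records at a bead of weight 2 *twins*. Their product is $-2r^2$, where $r$ is the radius of the bead. Replacing $s/k$ by 1 and cancelling the terms of twins inside $C$, we get
$$s\,\big(SSE(C)-\pi(C)\big)\ \ge\ \Phi(C):=\sum_{\substack{\{p,q\}\subseteq C\\ \text{at different sites}}}\langle p,q\rangle+\sum_{\substack{p\in C\text{ with its}\\ \text{twin outside }C}}r_p^2,\tag{3}$$
with equality when $s=k$. Given a solution, group each anchor with its beads. Every group then has size $k$ and $\Phi=0$, which proves the first assertion.

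We claim that $\Phi(C)\ge1$ whenever $C$ meets two distinct beads with negative product. This can happen only in the sparse case. Let $C$ have $\ell$ bead records, and put $Q=32cH^2$. All products of beads are at least $-2H^2$, and the other terms of $\Phi$ are nonnegative.

a) Suppose $\ell\ge2Q$. Let a bead $x$ touch the anchor $a$. Every bead $y$ within distance $3H$ of $x$ has $\langle a,y\rangle\le16H^2$, so these beads carry at most $Q$ records. Every other bead has product at least $7H^2$ with $x$. The terms of $\Phi$ involving any one bead record therefore sum to at least $7H^2Q-2H^2Q$, and the claim follows.

b) Suppose $\ell<2Q$. Then $C$ has at least $k-2Q\ge16c^2H^2$ anchor records. For every anchor $a$,
$$\sum_{\text{bead records }p\in C}\langle a,p\rangle\ \ge\ \frac{\ell^2}{16c^2}.\tag{4}$$
To see this, note that by (L2) the anchor cannot touch both beads of the negative pair. So the sum is at least 1, which settles $\ell<4c$. If $\ell\ge4c$, take $T=\ell/(4c)\in[1,16H^2]$. At most $2cT=\ell/2$ terms are at most $T$, so the sum is at least $\ell^2/(8c)$. Summing (4) over the anchor records gives
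$$\Phi(C)\ge\ell^2H^2-\ell(\ell-1)H^2\ge1 .$$

This proves the claim, and shows that $\Phi\ge0$ for every group.

Now suppose that a $k$-partition has $SSE<B_0+1/n$. By (3), every group has $\Phi<1$. By the claim, every term of $\Phi$ lies in $[0,1)$. Hence no twins are separated and no group meets two anchors. There are at most $m$ groups, and each of the $m$ anchors carries a record. So there are exactly $m$ groups, each of size $k$ and each containing all the records of one anchor. By (L2), the beads of a group touch its anchor and have mutual products zero. The partition therefore defines a solution. QED

### 3.2 Encoding exact cover

Take the instance given by Proposition 6. Our gadgets use sites of $\mathbf Z^d$. Sites with even coordinate sum are anchors, and the others are beads of radius 1. Any such set is plain and satisfies (L2). Touching means being lattice neighbors, and two beads touching an anchor have product zero exactly when they form a right angle there. Demands and weights are 1 unless stated otherwise. We call the last coordinate *height*.

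**Wires.** A wire is a path in the touching graph whose inner sites have no other neighbors. Call an edge *used* if its bead is assigned to its anchor. In a solution, used and unused edges alternate along a wire.

We also allow two straight pieces of wire to cross at a lattice anchor of demand 2. This anchor must take two beads at a right angle, that is, one from each piece. Thus both pieces alternate independently.

**Sets.** For each set we use a translate of the following gadget, described by its first and last coordinates:

- anchors of demand 2 at $(0,0),(2,0),(4,0),(6,0)$;
- beads of weight 2 at $(1,0),(5,0)$, and a bead at $(3,0)$;
- three beads called *on-ports* at $(-1,0),(0,1),(4,1)$;
- three beads called *off-ports* at $(2,1),(6,1),(7,0)$.

One wire leaves each port. Each of the four anchors takes either its bead of weight 2 or its two other beads. If $(3,0)$ goes to $(4,0)$, the anchors are forced to take all on-ports and no off-port, and we say that the gadget is *on*. If $(3,0)$ goes to $(2,0)$, they take all off-ports and no on-port. Both states are possible.

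**Elements.** Each element $e$ has two *junctions*, a bead $e^\circ$ and an anchor $e^\bullet$. For each set containing $e$, wire one of its on-ports to $e^\circ$ and one of its off-ports to $e^\bullet$. The first wire has even length and the second has odd length. In both, the last edge is used if and only if the gadget is on.

If a set has fewer than three elements, wire each spare on-port to a spare off-port of the same gadget. This wire has even length, so exactly one of its end edges is used, as either state requires.

Every junction needs exactly one used edge. Consequently, *a solution exists if and only if an exact cover exists*.

Condition (L1) also holds. A set gadget has demand 8 and weight 11. Each of the three wires from its on-ports has one more inner anchor than inner beads, where a crossing counts once for each piece. The remaining wires are balanced, as is each pair $e^\circ,e^\bullet$.

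**Placement.** Take an array of *slots* in $12\mathbf Z^{d-1}$, made of rows of at least 8 consecutive slots in the first coordinate direction. A sufficiently large constant times $N$ slots will do. Each slot $u$ has a bottom *terminal* $(u,0)$ and a top terminal $(u,Z)$. The height $Z$ will be even, so terminals are anchors.

Draw each set gadget below six consecutive bottom terminals, and lead its wires into them vertically from below. Draw each junction in the same way above at most three consecutive top terminals. For each spare wire, join two consecutive top terminals by an arch. Each drawing has constant size and lies in the vertical strip spanned by its own slots. Unused terminals are omitted.

It remains to join the bottom terminals to the top terminals as prescribed. Extend the prescription to a permutation of the slots. We route the whole permutation, but draw only the $O(N)$ wires that are needed.

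**Routing on the lattice.** Use the slots $12\{0,\dots,t-1\}^{d-1}$ with $t=O(N^{1/(d-1)})$. Give each round of Proposition 3 a slab of height 8. A wire that is not swapped goes straight up. Two wires are swapped, in the vertical rectangle between their slots, along the polygonal paths
$$(0,0),(0,2),(6,2),(6,6),(12,6),(12,8)\qquad\text{and}\qquad(12,0),(12,4),(0,4),(0,8).$$
These cross at the anchor $(6,4)$. We obtain a plain layout with $O(N^{d/(d-1)})$ anchors.

This suffices when $d=2$ or $k$ is bounded. In the other cases we need wires with far fewer anchors.

### 3.3 Wires made of large balls

Let $H\ge8$. A *configuration* is a sequence of points $u_i\in\mathbf R^{d-1}$ at mutual distances at least 3. Passing from a configuration $(u_i)$ to a configuration $(u_i')=(u_i+v_i)$ is a *step* if there are numbers $\psi_i$ such that, for all $i,j$,
$$\|v_i\|\le\frac H4,\qquad|\psi_i|\le\frac{H^2}{16},\qquad \psi_i-\psi_j-v_j\cdot(u_i-u_j)\ge-\frac{\|u_i-u_j\|^2}4.\tag{5}$$
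The last inequality is the dual optimality condition for transporting $u_i$ to $u_i'$ at quadratic cost, with a margin added.

We realize a step in a slab of height $H$. Place anchors $(u_i,0)$ and $(u_i',H)$ on its two faces. Place beads $x_i=(u_i,r_i)$ and $x_i'=(u_i',H-r_i')$ with radii
$$r_i=\frac H4-\frac{\psi_i}H,\qquad r_i'=\frac H4+\frac{\psi_i}H+\frac{\|v_i\|^2}{2H}.$$
All radii lie in $[H/8,3H/8]$. Each ball is tangent to one face at an anchor and is at distance at least $H/4$ from the other face.

**Lemma 2.** The balls of $x_j$ and $x_j'$ are externally tangent at a point $a_j$, whose height lies in $[H/4,3H/4]$. If $a_j$ is made an anchor, then each of $\langle a_j,x_i\rangle$, $\langle a_j,x_i'\rangle$ and $\|a_j-a_i\|^2$ is at least $\|u_i-u_j\|^2/8$.

*Proof:* Put $D=\|x_i-x_j'\|$ and $\sigma_{ij}=D^2-(r_i+r_j')^2$. Then
$$\sigma_{ij}=\|u_i-u_j'\|^2+H^2-2H(r_i+r_j')=\|u_i-u_j\|^2+2\big(\psi_i-\psi_j-v_j\cdot(u_i-u_j)\big).$$
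So $\sigma_{jj}=0$, which gives the tangency. The height bound holds because $a_j$ lies on both balls.

By (5), $\sigma_{ij}\ge\|u_i-u_j\|^2/2$, and in particular $D\ge r_i+r_j'$. Since $\|a_j-x_i\|\ge D-r_j'$,
$$\langle a_j,x_i\rangle\ge(D-r_j')^2-r_i^2=\sigma_{ij}\,\frac{D-r_j'+r_i}{D+r_j'+r_i}\ge\sigma_{ij}\,\frac{r_i}{r_i+r_j'}\ge\frac{\sigma_{ij}}4 .$$
Symmetrically, $\langle a_j,x_i'\rangle\ge\sigma_{ji}/4$. Finally, write $a_i=\theta x_i+(1-\theta)x_i'$ with $0<\theta<1$. As $a_i$ lies on both spheres, expanding the squares gives
$$\|a_j-a_i\|^2=\theta\langle a_j,x_i\rangle+(1-\theta)\langle a_j,x_i'\rangle,$$
and the third bound follows. QED

We call $a_j$ a *middle anchor*. The $j$-th wire crosses the slab as $(u_j,0),\,x_j,\,a_j,\,x_j',\,(u_j',H)$. The reverse of a step is realized by the mirror image of its slab.

### 3.4 Routing with few steps

Let $d\ge3$, and let $e_1,e_2$ be the first two unit vectors of $\mathbf R^{d-1}$. Let $t\ge1$ and $\Delta=2^q\ge8$ be powers of two, and put $H=12\Delta$. We use the $M=t^{d-1}\Delta^2$ slots
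$$12\,(10\Delta I+\xi e_1+\eta e_2),\qquad I\in\{0,\dots,t-1\}^{d-1},\quad \xi,\eta\in\{0,\dots,\Delta-1\}.$$
The slots with a given $I$ form a *block*. The bits of $(I,\xi,\eta)$ form the *address* of a slot.

**Lemma 3.** Every permutation of the slots is realized by $O((t+q)\log M)$ steps and reversed steps, computable in polynomial time. In every configuration that occurs, each ball of radius $\rho\in[1,H]$ contains $O(\rho^2)$ points.

*Proof:* Condition (5) is invariant under scaling. We therefore divide all lengths by 12, so that $H=\Delta$, and keep the points at least $1/3$ apart.

A *move* is a motion $u_i+\tau v_i$, $0\le\tau\le1$, with a scale $\rho\le\Delta$ and a partition of the points into *bundles*, such that:

- $\|v_i\|=O(\rho)$;
- at all times, the bundles have diameter $O(\rho)$ and mutual distances at least $\rho$;
- within a bundle, each coordinate of $v_i$ is a nondecreasing function of the same coordinate of $u_i$.

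We first show that a move consists of $O(1)$ steps. Divide it into $J$ equal time intervals. The third property remains true with the positions at the start of any interval in place of the $u_i$. Hence, on each bundle, the $v_i$ are subgradients at these positions of a convex function. It can be taken to be a sum of piecewise linear functions of one coordinate each, with slopes $O(\rho)$, and to vanish at a point of the bundle. Let $\psi_i$ be $1/J$ times its value at the $i$-th point.

Then $|\psi_i|=O(\rho^2/J)$, and the displacements are $v_i/J$. Within a bundle, the left side of the last inequality in (5) is nonnegative by convexity. For points in different bundles, at distance $\delta\ge\rho$, its absolute value is $O(\delta^2/J)$. So (5) holds when $J$ is a large constant.

Next we build four operations from moves and reversed moves.

a) *Swapping any chosen pairs of slots that differ in the last bit of $\xi$.* Shift the left point of each pair by $e_2/3$, exchange the first coordinates of the two points, and shift back. These are three moves, with single points as bundles and $\rho=1/3$.

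b) *Permuting the blocks arbitrarily.* Apply Proposition 3, treating the $d-1$ directions in turn within each round. Adjacent blocks are swapped by the motion in a), magnified by $10\Delta$, with the sidestep along another axis. The bundles are the blocks and $\rho=\Delta$. This takes $O(t)$ moves.

c) *Interchanging the last bit of $I_1$ with the first bit of $\xi$, when $t\ge2$.* Shift the right half of every block by $(9\Delta/2)e_1$, with blocks as bundles. The half-blocks now lie at intervals of $5\Delta$. In each pair of blocks that differ in the last bit of $I_1$, swap the two middle half-blocks by the motion in a), magnified by $5\Delta$. Here the bundles are the half-blocks and $\rho=\Delta/2$. Then reverse the first move.

d) *Rotating the bits inside a block.* In each block, double the coordinate $\xi$, with blocks as bundles. Shift every point with odd $\eta$ by $e_1-e_2$, with single points as bundles and $\rho=1/2$. Then halve $\eta$, which is a reversed move. The block is now a $2\Delta\times\Delta/2$ array. Translate its right half successively by
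$$\Delta e_1,\qquad 2\Delta e_2,\qquad-2\Delta e_1,\qquad-\tfrac32\Delta e_2 .$$
The first translation is a move and the last is a reversed move, both with blocks as bundles. The middle two are moves with the halves as bundles and $\rho=\Delta$. Write $\xi=\xi_1\dots\xi_q$ and $\eta=\eta_1\dots\eta_q$ in binary. The new coordinates are $\xi_2\dots\xi_q\eta_q$ and $\xi_1\eta_1\dots\eta_{q-1}$. Thus the word $\xi_1\dots\xi_q\eta_q\dots\eta_1$ has been rotated by one place.

By b), c) and d), any address bit can be brought to the last position of $\xi$ in $O(t+q)$ moves. We can then apply a) and undo those moves. This realizes every permutation that alters only one bit position, so Proposition 4 gives the stated number of steps.

Throughout, the points stay at least $1/3$ apart, and those in any ball of radius $\Delta$ lie in $O(1)$ planes parallel to $e_1$ and $e_2$. This gives the bound on the number of points in a ball. QED

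### 3.5 Proof of Theorem 1

For $d\ge3$, stack the slabs of the steps in Lemma 3 between the bottom and top terminals. We check that the result is a $(c,H)$-sparse layout, with $c$ depending only on $d$.

All anchors are at least 1 apart. Those outside the open stack are lattice points, and those on a face form a configuration. Middle anchors are covered by Lemma 2.

Let $x$ be a bead of the $i$-th wire in some slab, and let $f$ be the anchor at which its ball is tangent to a face. Every anchor $a$ falls under one of three cases.

1. It is a middle anchor $a_j$ of the same slab. Then $\langle a,x\rangle\ge\|u_i-u_j\|^2/8$.
2. It lies on or beyond the face containing $f$. Then $\langle a,x\rangle=\|a-f\|^2+2(a-f)\cdot(f-x)\ge\|a-f\|^2$.
3. It lies on or beyond the other face. Then it is at least $H/4$ from the ball, so $\langle a,x\rangle\ge H^2/16$.

Hence $x$ touches its two intended anchors and has product at least 1 with all others. Lattice beads lie outside the stack, at distance at least $1+H/4$ from the anchors in its interior. Every anchor in the stack, including the terminals, touches exactly two beads. Their balls are externally tangent, so their product is twice the product of their radii. This proves (L2), and shows that the wires are as intended.

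For sparsity, fix an anchor $a$ and $T\in[1,16H^2]$. A bead with $\langle a,x\rangle\le T$ lies within $5H$ of $a$, so only $O(1)$ slabs matter. By Lemma 3, cases 1 and 2 account for $O(T)$ beads in each slab. Case 3 requires $T\ge H^2/16$ and accounts for $O(H^2)=O(T)$ beads. The lattice drawings have constant size and are attached to distinct terminals, so they also contribute $O(T)$ beads.

We now choose the parameters. Put $k_0=80c^2\cdot96^2$ and $N'=AN\log^2N$.

i) If $d=2$ or $k<k_0$, use the lattice routing of Section 3.2. It has $O(N^{d/(d-1)})$ anchors, whereas $w\ge N'$ gives $m=\Omega(N'^{\,d/(d-1)})$.

ii) Otherwise, let $\Delta$ be the largest power of two with $80c^2(12\Delta)^2\le k$ and $\Delta^2\le64N$. Then $\Delta\ge8$ and $\Delta^2=\Theta(\min\{k,N\})$. Let $t$ be the least power of two that provides enough slots, so that $M=O(N)$. Each wire has two anchors per step, and the number of anchors is
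$$O\big(N(t+\log N)\log N\big)=O\Big(N\log^2N\cdot\max\big\{1,(N/k)^{1/(d-1)}\big\}\Big).$$
On the other hand, $w\ge N'$ gives $m\ge N'\max\{1,(N'/k)^{1/(d-1)}\}$.

In both cases there are at most $m$ anchors if $A$ is large enough. Add lattice anchors of demand zero, far below all beads, until there are exactly $m$. Lemma 1 now separates satisfiable from unsatisfiable formulas by a gap of $1/n$.

All coordinates are rational and bounded by $n^{O(1)}$. By Proposition 1, moving each record by a sufficiently small inverse polynomial changes the $SSE$ of every partition by less than $1/(3n)$. We can therefore move the records to distinct points of a grid of inverse polynomial mesh and take $B=B_0+1/(2n)$. Rescaling the records and $B$ makes the coordinates integers. QED

### 3.6 Proof of Theorem 2

A set of records *splits* a group if it contains some but not all of its records.

**Lemma 4.** Let $\mathcal F$ be a given family of subsets of $X$, and let $h\ge1$. Suppose that, for some optimal partition and some ordering of $X$, every prefix belongs to $\mathcal F$ and splits at most $h$ groups. Then an optimal partition can be found in time $|\mathcal F|^{O(1)}n^{O(h)}$.

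*Proof:* A centroid is a polynomially bounded integer vector divided by an integer at most $n$, so there are $n^{O(1)}$ candidate centers. A *state* consists of a set $S\in\mathcal F$ and a list of at most $h$ pairs $(z,j)$. Here $z$ is a candidate center and $j\in\{1,\dots,n\}$ is the number of records it must still receive.

A transition adds one record $x$ to $S$ at cost $\|x-z\|^2$. It either creates a pair $(z,j)$ with $j\ge k-1$, or lowers $j$ by one in an existing pair, deleting the pair at zero. Every path from $\emptyset$ to $X$, with empty lists at both ends, defines a $k$-partition whose $SSE$ is at most the cost of the path. The assumed optimal partition defines a path of cost equal to its $SSE$. So a shortest path solves the problem. QED

**The plane.** The values of $SSE$ are multiples of $1/n!$. Using polynomially many bits, perturb the records so that their first coordinates are distinct and every value changes by less than $1/(2\cdot n!)$. An optimal partition $C_1,C_2,\dots$ of the perturbed records is then optimal for the original ones. The perturbed records serve only to define $\mathcal F$ and the ordering.

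We first separate the groups by a power diagram, as in [2]. Let $z_i$ be the centroid of $C_i$, and give the arc $i\to j$ the length
$$\min_{x\in C_i}\big(\|x-z_j\|^2-\|x-z_i\|^2\big).$$
Every simple cycle has positive length. Otherwise, passing the minimizing records around the cycle would preserve the sizes and would not raise the cost measured from the old centroids. It would also change some centroids, so $SSE$ would strictly decrease. Shorten all arcs slightly and take shortest-path potentials. This gives numbers $\lambda_i$ with
$$\|x-z_i\|^2+\lambda_i<\|x-z_j\|^2+\lambda_j\qquad(x\in C_i,\ j\ne i).$$

The cells in which the respective functions $\|x-z_i\|^2+\lambda_i$ are smallest divide a large box into at most $m$ convex polygons, with $O(m)$ sides in total. Each contains its group in its interior. Following [4], cut each polygon into a fan of triangles from an interior point, chosen so that no record lies on a side.

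The adjacency graph of the triangles is planar and has degree at most 3. Applying Proposition 5 recursively orders the triangles so that only $O(\sqrt m)$ adjacencies leave any initial segment. Order the records triangle by triangle, and from left to right within each triangle.

If a prefix splits a group, the polygon of that group contains the current triangle or one of those adjacencies. Thus $h=O(\sqrt m)$. The union of an initial segment of triangles is bounded by $O(\sqrt m)$ line segments, after merging collinear sides along the box. Vertical cuts divide it into $O(\sqrt m)$ trapezoids. Every prefix is therefore a union of $O(\sqrt m)$ sets, each cut out by at most four half-planes. Half-planes cut out only $O(n^2)$ subsets of the records, so all such unions can be listed in time $n^{O(\sqrt m)}$. Lemma 4 completes this case.

**Three or more attributes.** If $k\ge m$, then $w=m$, and we apply Lemma 4 to the prefixes of any ordering. Assume $k<m$, so that $k\le w=k^{1/d}m^{1-1/d}$. Fix an optimal partition as in Proposition 2. The *radius* of a group is the largest distance from its centroid to one of its records. Nonzero radii lie between $1/2$ and $n^{O(1)}$.

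As in [3], we bound the overlap of the groups by an exchange argument. The exchange used there opens a cluster for a few distant records, which the size constraint may forbid. Ours preserves all sizes.

**Lemma 5.** For any cube of side $R>0$, only $O(k)$ groups have their centroid in the cube and their radius in $[R,2R)$.

*Proof:* Choose a farthest record in each such group. Take a grid whose cells have diameter $R/5$, and classify the groups by the cells containing the centroid and the chosen record. There are $O(1)$ classes.

Suppose that a class has $2k$ groups. Let one of them be $C_0=\{y_1,\dots,y_s\}$, where $s<2k$, with centroid $z_0$. Take $s$ others, with centroids $z_i$ and chosen records $x_i$. Exchange $y_i$ with $x_i$ for every $i$. Measure the new $C_0$ from $x_1$ and the other groups from their old centroids. The $i$-th exchange changes the cost by
$$\|x_i-x_1\|^2+\big(\|y_i-z_i\|^2-\|y_i-z_0\|^2\big)-\|x_i-z_i\|^2\le\frac{R^2}{25}+\Big(\frac{4R^2}5+\frac{R^2}{25}\Big)-R^2<0 .$$
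This contradicts optimality. QED

Let $Y$ be a set of at least two distinct record positions. We divide $Y$ into two parts such that $O(w\log n)$ groups meet both. If $|Y|\le2\cdot5^d$, any division will do, since by Lemma 5 each position belongs to $O(k\log n)$ groups of nonzero radius.

Otherwise we use a cube separator in the manner of [16]. Take a smallest closed axis-parallel cube that is centered in $Y$ and contains at least $|Y|/(2\cdot5^d)$ positions of $Y$. Let its side be $2\ell$. The concentric cube of side $4\ell$ is covered by $5^d$ cubes of side less than $\ell$. By minimality, it contains at most $|Y|/2$ positions.

Divide the space between the two cubes into $J=\lceil(m/k)^{1/d}\rceil$ open shells of thickness $\ell/J$. Choose a shell containing at most $n/J$ records, and divide $Y$ along its middle surface $\Sigma$. Both parts have a constant fraction of $Y$. The groups meeting both parts are of two kinds.

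a) A group of radius less than $\ell/(4J)$ lies entirely in the shell. There are at most $n/(kJ)=O(w)$ of these.

b) A group with radius in $[R,2R)$, where $R=2^i\ell/(4J)$ and $i\ge0$, has its centroid within $2R$ of $\Sigma$. This region is covered by $O(1+(\ell/R)^{d-1})$ cubes of side $R$. Summing Lemma 5 over the $O(\log n)$ values of $i$ gives $O(kJ^{d-1}+k\log n)=O(w\log n)$ groups.

The division is computed in polynomial time without knowing the partition. Applied recursively, it gives a binary tree of depth $O(\log n)$ whose leaves are the positions. Order the records by their leaves. Identical records are interchangeable, so we may assume that each group of radius zero is consecutive in this ordering. A prefix then splits at most one such group.

Any other group split by a prefix meets both parts at some ancestor of the leaf where the prefix ends. Hence $h=O(w\log^2n)$, and we apply Lemma 4 to the $n+1$ prefixes. QED

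## 4 Conclusions

For a fixed number $d\ge2$ of polynomially bounded integer attributes and every $k\ge3$, the quantity $w$ in (2) governs, up to logarithmic factors, both the size of the formulas that microaggregation can encode and the exponent of an exact algorithm. With two attributes, $w$ depends only on the number of groups. With three or more, it also grows with their size, until it equals the number of groups at $k=\sqrt n$. The lower bound applies as well when all groups must have size exactly $k$.

The logarithmic gap between the two theorems remains open. Theorem 2 also does not cover attributes of unbounded precision, for which the candidate centroids can no longer be listed in polynomial time.
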